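# Adaptive estimation of Sobolev-type energy functionals on the sphere over the full Besov scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the energy $\|(-\Delta)^{r/2}f\|_2^2$ of a density $f$ on $\mathbb S^d$. The density lies in a Besov ball $B^s_{p,q}$, with $1\le p,q\le\infty$ and $s>r+d(1/p-1/2)_+$, and need not be bounded. The parameter space splits into five zones, and we determine the exact order of the minimax risk in each. Two zones are governed by Poisson fluctuations. In one of them the optimal rate is faster than the corresponding power of $n$ by a power of $\log n$.

A single needlet estimator attains the minimax exponent over all these balls. It is efficient in the parametric zone and has the best possible adaptive rate in the two Gaussian zones. On Sobolev balls it improves the rate previously stated for the sphere by a power of $n$, wherever that rate is slower than parametric.

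**Keywords:** Quadratic functionals; Besov spaces; Needlets; Thresholding; Polynomial approximation.

**MSC 2020:** 62G05, 62G20, 42C40.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with density $f$ on the sphere $\mathbb S^d$, and let $\Delta$ be the Laplace–Beltrami operator. For a fixed $r\ge0$ we want to estimate
$$T_r(f)=\|(-\Delta)^{r/2}f\|_2^2 .$$
The case $r=0$ is the integrated squared density, and $r=1$ is the Dirichlet energy. Rates below refer to the root mean squared error.

For homogeneous smoothness the Euclidean theory is classical. Bickel and Ritov [1] found the elbow between parametric and nonparametric rates. Efromovich and Low [9] showed that adaptation below the elbow costs a logarithm. Adaptive estimators in the density model were given by Laurent [13] and by Giné and Nickl [10].

On the sphere, Durastanti [8] truncates a needlet expansion and selects the resolution by Lepski's method. The main result there, [8, Theorem 4.3], states the rate $n^{-2(s-r)/(2s+d+4r)}$ for bounded densities in $H^s$. Besov classes with $p\ne2$ are left aside, and [8, Remark 4.5] suggests that thresholding would not improve the rate.

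Less is known for inhomogeneous smoothness, $p<2$. Cai and Low [4, 5] found the minimax and adaptive rates for $r=0$ in the Gaussian sequence model, where thresholding is needed. Goldenshluger and Lepski [11] and Cleanthous, Georgiadis and Lepski [6] treated the unsquared norm $\|f\|_2$ on $\mathbb R^d$. Their rates are driven by densities of small norm, which do not exist on a compact domain. To our knowledge the rates for $T_r$ in the density model with $p<2$ have not been determined, even for $r=0$.

We show that they differ from the Gaussian ones. For $1\le p\le2$ put
$$\rho=\frac rd,\qquad \sigma=\frac sd+\frac12-\frac1p,$$
$$x_0=\max\Big\{\frac{p}{1+2p\sigma},\ \frac{2p-2}{p-1+2p\sigma}\Big\},\qquad x_1=\min\Big\{\frac1{2\sigma},\ \frac2{1+2\sigma}\Big\},$$
$$\gamma_0=1-\big(2\rho+\tfrac12\big)x_0,\qquad \gamma_1=2(\sigma-\rho)x_1,\qquad \gamma=\min\{\tfrac12,\gamma_0,\gamma_1\}. \tag{1.1}$$
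For $p>2$, all formulas for $\sigma$, for exponents and for zones are evaluated at $p=2$. We assume $\sigma>\rho$ throughout. For $\sigma<\rho$ the functional is not bounded on the ball.

Theorem 3.3 shows that $\gamma$ is the minimax exponent and gives the exact logarithmic factor in each of five zones. Theorem 4.2, our main result, shows that one estimator attains the exponent $\gamma$ for every $s,p,q$ and every radius. Corollary 4.3 specializes it to the setting of [8].

Our estimators use a pilot sample to choose which needlet coefficients enter an unbiased split-sample sum. A coefficient is kept if it is large, or if the density has large mass near it. The second condition is what handles unbounded densities.

Several tools come from earlier work. The split-sample needlet statistic is that of [8]. Penalized maximization is due to Laurent and Massart [14] and was combined with thresholding in [5]. Empirical Bernstein bounds replace boundedness assumptions in [18]. Polynomial approximation and moment matching go back to [15] and were developed for count data in [12, 19]. The other lower bounds use sparse mixtures as in [4, 16] and a constrained risk argument as in [3, 9].

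Section 2 sets up the needlet decomposition. Section 3 constructs the thresholded estimators and states the minimax rates. Section 4 treats adaptation, and Section 5 works out examples. Section 6 contains all proofs.

## 2. Besov geometry and multiscale representations on the sphere

We write $L=\log n$ and take $n$ large. Constants in $\lesssim$ and $\asymp$ may depend on $d$, $r$, the frame and the parameters of the ball, but not on $n$, $f$ or the resolution level. For a vector, $|a|_u$ is its $\ell_u$ norm and $|a|=|a|_2$. For a random variable, $\|Y\|_{\mathbb P}=(\mathbb E_fY^2)^{1/2}$.

### 2.1. Spectral analysis and Besov classes

We normalize the surface measure to have mass one, which changes $T_r$ by a fixed factor. Let $\Pi_\ell$ be the projection onto spherical harmonics of degree $\ell$, and let $e_\ell=\ell(\ell+d-1)$. Set
$$f^{(r)}=\sum_{\ell\ge1}e_\ell^{r/2}\Pi_\ell f,\qquad T_r(f)=\|f^{(r)}\|_2^2 .$$
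For $r=0$ this subtracts the known constant $1$ from $\int f^2$.

Fix a smooth window $b\ge0$, supported in $[1/2,2]$, with $\sum_{j\ge0}b^2(2^{-j}\ell)=1$ for $\ell\ge1$. Put
$$N_j=2^{jd},\qquad f_j=\sum_\ell b^2(2^{-j}\ell)\Pi_\ell f,\qquad \|f\|_{s,p,q}=\big|(2^{js}\|f_j\|_p)_{j\ge0}\big|_q .$$
For $R>0$, let $\mathcal F=\mathcal F^s_{p,q}(R)$ be the set of all densities with $\|f\|_{s,p,q}\le R$. The choice $p=q=2$ gives a Sobolev ball.

### 2.2. Needlet frame and functional decomposition

We use three standard facts [7, 17].

- *Localization.* If $a$ is smooth and supported in $[1/2,2]$, the kernel of $\sum_\ell a(2^{-j}\ell)\Pi_\ell$ is bounded by $CN_j(1+2^j\operatorname{dist}(x,y))^{-d-1}$. The constant depends on $d$ and on finitely many derivatives of $a$.
- *Cubature.* There are $O(N_j)$ points $\xi_{j,k}$, with mutual distances $\gtrsim2^{-j}$, and weights $0<\lambda_{j,k}\lesssim N_j^{-1}$, that integrate polynomials of degree at most $2^{j+2}$ exactly.
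- *Nikolskii's inequality.* Such polynomials satisfy $\|g\|_u\lesssim N_j^{1/p-1/u}\|g\|_p$ for $u\ge p$.

The needlets are $\psi_{j,k}=\lambda_{j,k}^{1/2}\sum_\ell b(2^{-j}\ell)\Pi_\ell(\xi_{j,k},\cdot)$. Define
$$\varphi_{j,k}=2^{-jr}\psi_{j,k}^{(r)},\qquad \omega_{j,k}(x)=N_j\big(1+2^j\operatorname{dist}(x,\xi_{j,k})\big)^{-d-1},$$
$$\theta_{j,k}=\int\varphi_{j,k}f,\qquad w_{j,k}=\int\omega_{j,k}f,\qquad \bar w_j=\max_kw_{j,k}.$$
Thus $w_{j,k}$ is a local average of $f$. Exactness of the cubature gives
$$T_r(f)=\sum_{j\ge0}N_j^{2\rho}|\theta_j|^2,\qquad f_j^{(2r)}=N_j^{2\rho}\sum_k\theta_{j,k}\varphi_{j,k}. \tag{2.1}$$

We drop the index $j$ when the level is fixed. The windows $b(u)\{u(u+(d-1)2^{-j})\}^{r/2}$ are smooth uniformly in $j$. Localization and the separation of the nodes therefore give
$$|\varphi_k|\lesssim N^{-1/2}\omega_k,\qquad \omega_k\le N,\qquad \sum_k\omega_k\lesssim N,\qquad \int\omega_k\lesssim1. \tag{2.2}$$
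For $h_a=\sum_ka_k\varphi_k$, these bounds and Cauchy–Schwarz yield
$$h_a^2\lesssim\sum_ka_k^2\omega_k,\qquad \|h_a\|_\infty\lesssim\sqrt N\,|a|_\infty,\qquad |\theta_k|\lesssim w_k/\sqrt N. \tag{2.3}$$

**Lemma 2.1 (Coefficients and local averages).** *Let $1\le p\le2$ and $2\le u\le\infty$. Uniformly over $f\in\mathcal F$,*
$$|\theta_j|\le|\theta_j|_p\lesssim N_j^{-\sigma},\qquad N_j^{-1/u}|w_j|_u\lesssim\sum_{i=0}^jN_i^{1/2-1/u-\sigma}.$$
*In particular $|w_j|\lesssim\sqrt{N_j}$ and $\bar w_j\lesssim H_j:=\sum_{i=0}^jN_i^{1/2-\sigma}$.*

For $p>2$ we have $\mathcal F^s_{p,q}(R)\subset\mathcal F^s_{2,q}(R)$, so upper bounds need only be proved for $p\le2$.

## 3. Estimation of thresholded Sobolev functionals

### 3.1. Construction of the estimator

Discarding at most two observations, split the sample into equal parts $\mathcal D_0,\mathcal D_1,\mathcal D_2$. Let $\hat\theta^{(a)}_{j,k}$ and $\hat w^{(a)}_{j,k}$ be the averages of $\varphi_{j,k}$ and $\omega_{j,k}$ over $\mathcal D_a$. For weights $W_k$ computed from $\mathcal D_0$, put
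$$U_j(W)=\sum_kW_k\,\hat\theta^{(1)}_{j,k}\,\hat\theta^{(2)}_{j,k}.$$
Our main choice of weights is the indicator of
$$S_j(\tau)=\big\{k:\ |\hat\theta^{(0)}_{j,k}|>\tau\ \text{ or }\ \hat w^{(0)}_{j,k}>n\tau^2\big\},$$
and we then write $U_j(\tau)$. The threshold $\tau=0$ keeps every coefficient. Thresholds will be taken from the grid
$$\mathcal T_n=\{0\}\cup\{2^{-i}:0\le i\le\log_2n\}.$$

### 3.2. Bias–variance tradeoff

The energy that is omitted and the noise that is admitted are measured by
$$\mathsf B_j(\tau)=\Big\|\sum_{k\notin S_j(\tau)}\theta_{j,k}^2\Big\|_{\mathbb P},\qquad \mathsf V_j(\tau)^2=\frac1{n^2}\sum_k\mathbb P_f\big(k\in S_j(\tau)\big)\,w_{j,k}^2 .$$

**Lemma 3.1 (Risk at one level).** *The following hold for every density, with constants depending only on $d$, $r$ and the frame.*

*(a) For any weights,*
$$\big\|U(W)-|\theta|^2\big\|_{\mathbb P}\lesssim\Big\|\sum_k(1-W_k)\theta_k^2\Big\|_{\mathbb P}+\Big\{\sum_k\mathbb EW_k^2\Big(\frac{\theta_k^2w_k}n+\frac{w_k^2}{n^2}\Big)\Big\}^{1/2}.$$
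*In particular $\|U(\tau)-|\theta|^2\|_{\mathbb P}\lesssim\mathsf B(\tau)+\mathsf V(\tau)+|\theta|\sqrt{\bar w/n}$.*

*(b) There is $C_0\ge1$ such that, whenever $m\ge2$, $\tau\ge C_0m\sqrt N/n$ and $1\le p\le2$,*
$$\mathsf B(\tau)\lesssim\tau^{2-p}|\theta|_p^p,\qquad \mathsf V(\tau)^2\lesssim\frac{\bar w|\theta|^2}n+\frac1{n^2}\sum_kw_k^2\min\Big\{1,\Big(\frac{C_0mw_k}{n\tau^2}\Big)^m\Big\}.$$

To sum over levels we use a parameter $t\in\{1,L\}$. The value $t=1$ serves for minimax estimation and $t=L$ for adaptation. Let $t'=L$ if $\sigma>1/2$, and $t'=t$ otherwise. Define
$$M_0=\max\big\{(n^p/t)^{1/(1+2p\sigma)},\ (n^{2p-2}/t)^{1/(p-1+2p\sigma)}\big\},\qquad M_1=(n/t')^{x_1},$$
$$\zeta_0=\frac{\sqrt t\,M_0^{2\rho+1/2}}n,\qquad \zeta_1=M_1^{-2(\sigma-\rho)}=\Big(\frac{t'}n\Big)^{\gamma_1},\qquad \mathsf g_j=N_j^{2\rho-\sigma}\sqrt{\frac{tH_j}n}.$$
Up to powers of $L$, we have $M_i=n^{x_i}$ and $\zeta_i=n^{-\gamma_i}$. Also
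$$x_0\le\frac2{1+4\sigma}<x_1<2 .$$
For $p=2$ the two expressions defining $x_0$ coincide. For $p<2$ the first is the larger when $x_0<1$, and the second when $x_0>1$. Finally,
$$\mathsf g_j\asymp\sqrt{t/n}\;N_j^{(1/2-\gamma_1)/x_1},\quad\text{with an extra factor }\sqrt{j+1}\text{ if }\sigma=\tfrac12. \tag{3.1}$$

**Proposition 3.2 (Oracle thresholds).** *There are deterministic $\tau_j\in\mathcal T_n$ such that, for every $f\in\mathcal F$ and every $\mathcal J\subset\{j:N_j\le M_1\}$,*
$$\sum_{j\in\mathcal J}N_j^{2\rho}\big\{\mathsf B_j(\tau_j)+\sqrt t\,\mathsf V_j(\tau_j)\big\}\lesssim\Lambda(\zeta_0+\zeta_1)+\sum_{j\in\mathcal J}\mathsf g_j .$$
*Here $\Lambda=1$ if $\gamma_0<\gamma_1$, or if $\gamma_1<\gamma_0$ and $\sigma\neq1/2$. Otherwise $\Lambda$ is a fixed power of $L$.*

### 3.3. Minimax rates

Let $\mathcal R_n=\inf_{\hat T}\sup_{f\in\mathcal F}\|\hat T-T_r(f)\|_{\mathbb P}$, the infimum being over all estimators.

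**Theorem 3.3 (Minimax rates over Besov classes).** *Let $d\ge1$, $r\ge0$, $1\le p,q\le\infty$, $R>0$ and $\sigma>\rho$. Then $\mathcal R_n$ has the following exact order.*

| Zone | Conditions | Order of $\mathcal R_n$ |
|---|---|---|
| Regular (R) | $\min(\gamma_0,\gamma_1)>\frac12$ | $n^{-1/2}$ |
| Collective Gaussian (CG) | $\gamma_0<\min(\frac12,\gamma_1)$, and $p\ge2$ or $x_0<1$ | $n^{-\gamma_0}$ |
| Collective Poisson (CP) | $\gamma_0<\min(\frac12,\gamma_1)$, $p<2$, $x_0>1$ | $n^{-\gamma_0}L^{-(1-\gamma_0)(2-p)/(p-1)}$ |
| Spike Gaussian (SG) | $\gamma_1<\min(\frac12,\gamma_0)$, $\sigma>\frac12$ | $(L/n)^{\gamma_1}$ |
| Spike Poisson (SP) | $\gamma_1<\min(\frac12,\gamma_0)$, $\sigma<\frac12$ | $n^{-\gamma_1}$ |

*For the remaining boundary values of the parameters, $n^{-\gamma}L^{-C}\lesssim\mathcal R_n\lesssim n^{-\gamma}L^C$ for some $C$.*

**Remark 3.4 (Meaning of the zones).** In the collective zones the hardest densities carry many bumps of volume about $n^{-x_0}$. In the spike zones they carry one bump of volume about $n^{-x_1}$. In the Poisson zones the bumps are much taller than the background, yet a typical one receives at most a few observations.

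For $r=0$ and $p<2$, the exponent in the Gaussian sequence model is $\min\{\frac12,1-\frac p{2+4p\sigma}\}$, with elbow at $s/d=1/(2p)$ [4]. Our exponent is strictly smaller whenever $\gamma<1/2$, and our elbow is at
$$\frac sd=\max\Big\{\frac1{2p},\ \frac1p-\frac13\Big\}.$$
The volume $n^{-2/(1+2\sigma)}$ of zone SP also underlies one of the regimes found in [11] for the norm on $\mathbb R^d$.

## 4. Adaptive choice of the thresholds

### 4.1. Selection by penalized maximization

Omitting coefficients can only lower the energy. We therefore turn each $U_j(\tau)$ into a lower confidence bound and keep the largest. Put
$$\hat\eta_j^2=\frac Ln\max_k\hat w_{j,k}^{(2)}+\frac{L^2N_j}{n^2},\qquad \hat v_j(\tau)=\frac Ln\sum_{k\in S_j(\tau)}\big(\hat\theta^{(1)}_{j,k}\big)^2\hat w^{(2)}_{j,k},$$
$$\operatorname{pen}_j(\tau)=\kappa\Big\{\sqrt{\hat v_j(\tau)}+\hat\eta_j|\hat\theta_j^{(1)}|_\infty+\hat\eta_j\sqrt{U_j(\tau)_+}\Big\},$$
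$$\hat E_j=\max_{\tau\in\mathcal T_n}\big(U_j(\tau)-\operatorname{pen}_j(\tau)\big)_+ .$$
The constant $\kappa$ is sufficiently large and depends only on $d$, $r$ and the frame. Let $\eta_j^2=L\bar w_j/n+L^2N_j/n^2$.

**Lemma 4.1 (Oracle inequality at one level).** *For every density and every $j$ with $N_j\le n^2$,*
$$\big\|\hat E_j-|\theta_j|^2\big\|_{\mathbb P}\lesssim\min\Big\{|\theta_j|^2,\ \eta_j|\theta_j|+\min_{\tau\in\mathcal T_n}\big[\mathsf B_j(\tau)+\sqrt L\,\mathsf V_j(\tau)\big]\Big\}+n^{-4\rho-2}.$$

The lowest levels are estimated from the whole sample, without penalty. The adaptive estimator is
$$\widetilde T_r=\frac1{n(n-1)}\sum_{i\ne i'}\ \sum_{N_j\le e^{\sqrt L}}N_j^{2\rho}\sum_k\varphi_{j,k}(X_i)\varphi_{j,k}(X_{i'})\ +\sum_{e^{\sqrt L}<N_j\le n^2}N_j^{2\rho}\hat E_j . \tag{4.1}$$
It does not depend on $s$, $p$, $q$ or $R$.

### 4.2. Adaptive risk bounds

**Theorem 4.2 (Adaptive estimation over Besov classes).** *Under the assumptions of Theorem 3.3, let $\widetilde{\mathcal R}_n=\sup_{f\in\mathcal F}\|\widetilde T_r-T_r(f)\|_{\mathbb P}$.*

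*(i) In all cases $\widetilde{\mathcal R}_n\lesssim n^{-\gamma}L^C$ for some $C$.*

*(ii) In zone R, $\widetilde{\mathcal R}_n\lesssim n^{-1/2}$ and*
$$\sup_{f\in\mathcal F}\Big\|\widetilde T_r-T_r(f)-\frac2n\sum_{i=1}^n\big\{f^{(2r)}(X_i)-T_r(f)\big\}\Big\|_{\mathbb P}=o(n^{-1/2}).$$

*(iii) In the other four zones,*
$$\widetilde{\mathcal R}_n\lesssim\begin{cases}n^{-\gamma_0}L^{1/2-(1-\gamma_0)/p}&\text{in CG},\\ n^{-\gamma_0}L^{1/2-(1-\gamma_0)/(2p-2)}&\text{in CP},\\ (L/n)^{\gamma_1}&\text{in SG and SP}.\end{cases}$$

*(iv) In zone CG, suppose an estimator has risk $O(n^{-\gamma_0-\delta})$ at the uniform density, for some $\delta>0$. Then its maximal risk over $\mathcal F$ is $\gtrsim n^{-\gamma_0}L^{1/2-(1-\gamma_0)/p}$.*

The linear term in (ii) is the average of the efficient influence function of $T_r$. The hypothesis of (iv) holds for any estimator that attains the minimax exponent on some ball with a larger $\gamma$. Hence the rates of $\widetilde T_r$ cannot be improved by an adaptive procedure in zones R, CG and SG.

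**Corollary 4.3 (Sobolev classes).** *Let $\varepsilon>0$ and $s_{\max}<\infty$. Uniformly in $s\in[r+\varepsilon,s_{\max}]$,*
$$\sup_{f\in\mathcal F^s_{2,2}(R)}\mathbb E_f\big(\widetilde T_r-T_r(f)\big)^2\lesssim\frac1n+\Big(\frac{\sqrt{\log n}}n\Big)^{8(s-r)/(4s+d)} .$$

**Remark 4.4 (Comparison with [8]).** Corollary 4.3 gives the familiar Euclidean rate, here without a boundedness assumption. We read [8, Theorem 4.3] as a bound over a ball of $H^s$. Its exponent for the mean squared error is $4(s-r)/(2s+d+4r)$. For $s<4r+d/2$, Corollary 4.3 is better by a power of $n$. For $s>4r+d/2$ that exponent exceeds one, so by Theorem 3.3 the bound stated in [8] cannot hold.

For $p<2$, embedding the ball into $B^{d\sigma}_{2,\infty}$ gives only the exponent
$$\gamma_{\rm emb}=\min\Big\{\frac12,\ \frac{4(\sigma-\rho)}{1+4\sigma}\Big\}.$$
In this case $x_0<2/(1+4\sigma)<x_1$. Thresholding therefore yields $\gamma>\gamma_{\rm emb}$ whenever $\gamma_{\rm emb}<1/2$.

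**Remark 4.5 (What remains open).** In zones CP and SP our adaptive bound exceeds the minimax rate by a power of $\log n$. We do not know whether any such loss is necessary. On the boundaries between zones we have determined the exponent but not the logarithmic factor.

## 5. Illustrative examples

The table evaluates Theorem 3.3 on $\mathbb S^2$ and shows that all five zones occur.

| $r$ | $p$ | $s$ | Zone | Minimax rate | $\gamma_{\rm emb}$ |
|---|---|---|---|---|---|
| 1 | 2 | 3 | R | $n^{-1/2}$ | 1/2 |
| 1 | 2 | 2 | CG | $n^{-2/5}$ | 2/5 |
| 1 | 3/2 | 2 | CG | $n^{-5/14}$ | 4/13 |
| 1 | 1 | 5/2 | SG | $(\log n/n)^{1/3}$ | 1/4 |
| 0 | 9/5 | 1/3 | CP | $n^{-1/3}(\log n)^{-1/6}$ | 4/13 |
| 0 | 1 | 6/5 | SP | $n^{-1/3}$ | 2/7 |

In the first two rows, the rates stated in [8] are $n^{-1/3}$ and $n^{-1/5}$. In the last two, the Gaussian sequence model has rates $n^{-5/14}$ and $n^{-1/2}$.

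## 6. Proofs

The inequalities of Bennett, Bernstein and Efron–Stein are used in their standard forms [2].

### Proof of Lemma 2.1

Jensen's inequality and (2.2) give, for $1\le u\le\infty$,
$$N^{-1/u}\Big|\Big(\int\omega_k|g|\Big)_k\Big|_u\lesssim\|g\|_u. \tag{6.1}$$
By spectral support, $\theta_{j,k}=\int\varphi_{j,k}(f_{j-1}+f_j+f_{j+1})$, with $f_{-1}=0$. So (2.2) and (6.1) give $|\theta_j|_p\lesssim N_j^{1/p-1/2-s/d}=N_j^{-\sigma}$.

Nikolskii's inequality gives $\|f_i\|_u\lesssim N_i^{1/2-1/u-\sigma}$ for $u\ge2$. Write $f=1+\sum_{i\le j}f_i+g$, so that $\|g\|_2\lesssim N_j^{-\sigma}$. Apply (6.1) with exponent $u$ to $1$ and to each $f_i$. For $g$, use $|\cdot|_u\le|\cdot|_2$ and (6.1) with exponent 2; its contribution is $\lesssim N_j^{1/2-1/u-\sigma}$. ∎

### Proof of Lemma 3.1

(a) Given $\mathcal D_0$, the mean of $U(W)$ is $\sum W_k\theta_k^2$. Condition further on $\mathcal D_1$, and apply (2.3) to both terms in the variance decomposition. This gives
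$$\operatorname{Var}(U(W)\mid\mathcal D_0)\lesssim\frac1n\sum_kW_k^2w_k\big\{\mathbb E(\hat\theta_k^{(1)})^2+\theta_k^2\big\}.$$
The claim follows from $\mathbb E(\hat\theta_k^{(1)})^2\lesssim\theta_k^2+w_k/n$.

(b) Let $\bar Y$ be an average of $n/3$ i.i.d. centred variables, bounded by $c$ and with variance at most $v$. Bennett's inequality implies
$$\mathbb P(|\bar Y|\ge x)\le2(1+cx/v)^{-nx/(6c)}. \tag{6.2}$$
Since $(1+z/y)^y$ increases in $y$, the right side is at most $2\{6mv/(nx^2)\}^m$ when $nx/(6c)\ge m$. Hence, for $C_0$ large and $x\ge\tau/2$,
$$\mathbb P\big(|\hat\theta_k^{(0)}-\theta_k|\ge x\big)\le2\Big(\frac{Cmw_k}{nx^2}\Big)^m. \tag{6.3}$$
The same bound holds with $2$ in place of $m$. Put $A=n\tau^2$.

*Variance.* If $w_k>A/2$, the minimum in the statement equals one and there is nothing to prove. Suppose $w_k\le A/2$.

If $|\theta_k|>\tau/2$, then $w_k^2/n^2\le2\theta_k^2w_k/n$. These indices contribute at most $2\bar w|\theta|^2/n$.

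If $|\theta_k|\le\tau/2$, then $k\in S(\tau)$ requires $|\hat\theta_k^{(0)}-\theta_k|\ge\tau/2$ or $\hat w_k^{(0)}-w_k\ge A/2$. The first event is controlled by (6.3). For the second, use (6.2) with $c=N$ and $v=Nw_k$. Since $nA/(12N)\ge m$, its probability is at most $2(2w_k/A)^m$. This proves the bound on $\mathsf V$.

*Bias.* We claim that $\mathbb P(k\notin S(\tau))\lesssim(\tau/|\theta_k|)^4$ whenever $|\theta_k|>2\tau$. If $w_k\le2A$, this follows from (6.3) with $m=2$ and $x=|\theta_k|/2$. If $w_k>2A$, then (6.2) and (2.3) give
$$\mathbb P(k\notin S(\tau))\le\mathbb P\big(\hat w_k^{(0)}\le w_k/2\big)\le2e^{-cnw_k/N}\lesssim\Big(\frac N{nw_k}\Big)^4\lesssim\Big(\frac{\sqrt N}{n|\theta_k|}\Big)^4,$$
which suffices because $\sqrt N/n\le\tau$. Minkowski's inequality now gives
$$\mathsf B(\tau)\lesssim\sum_k\min(\theta_k^2,\tau^2)\le\tau^{2-p}|\theta|_p^p. \qquad ∎$$

### Proof of Proposition 3.2

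For $N_j\le M_0$ take $\tau_j=0$. Then $\mathsf B_j=0$ and $\mathsf V_j\lesssim\sqrt{N_j}/n$, so these levels contribute $O(\zeta_0)$.

On $[M_0,M_1]$ we take $\tau(N)$ to be a monomial $cN^a$, specified by its values at the two ends. These values will lie in $[n^{-1/2},1]$. Rounding up to $\mathcal T_n$ only affects constants.

We sum monomials by the following rule. If a monomial is $O(\zeta)$ at both ends, its sum over $N_j\in[M_0,M_1]$ is $O(L\zeta)$. Suppose it is moreover $O(\zeta n^{-\delta})$ at one end. Since $M_1/M_0\le n^2$, it is then dominated by a geometric sequence of fixed ratio that starts at $O(\zeta)$ at the other end. Its sum is then $O(\zeta)$.

Let $1/u_*=(1/2-\sigma)_+$, so that $u_*>2$, and fix a finite $u>2$. Suppose that $\tau(N)\ge C_0u\sqrt N/n$ at both ends, and hence throughout. Apply Lemma 3.1(b) with $m=u$, the inequality $\min(1,y^u)\le y^{u-2}$, and Lemma 2.1. Level $j$ then contributes at most a constant times $\mathsf g_j+\mathsf b(N_j)+\mathsf v(N_j)$, where
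$$\mathsf b(N)=N^{2\rho-p\sigma}\tau(N)^{2-p},\qquad \mathsf v(N)=\frac{\sqrt t\,N^{2\rho+1/2}}n\,N^{(u/u_*-1)_+/2}\,\big(n\tau(N)^2\big)^{1-u/2}.$$
If $u=u_*$, then $\mathsf v$ carries an extra power of $L$.

Put $\underline\tau=\max(n^{-1/2},\sqrt{M_0}/n)$ and $\overline\tau=M_1^{-\sigma}\ge n^{-1/2}$. The definitions of $M_0$ and $M_1$ give
$$M_0^{2\rho-p\sigma}\underline\tau^{\,2-p}=\zeta_0,\qquad M_1^{2\rho-p\sigma}\overline\tau^{\,2-p}=\zeta_1. \tag{6.4}$$

*Case 1: $\sigma<1/2$.* Here $\overline\tau=t\sqrt{M_1}/n$ and $n\overline\tau^2=tM_1^{1/u_*}$. Take $\tau(M_0)=C_0u\underline\tau$ and $\tau(M_1)=C_0u\overline\tau$. Then $\mathsf b(M_i)\asymp\zeta_i$, and
$$\mathsf v(M_0)\lesssim\zeta_0M_0^{(u/u_*-1)_+/2},\qquad \mathsf v(M_1)\lesssim\zeta_1M_1^{(1-u/u_*)_+/2}.$$
If $\gamma_0<\gamma_1$, choose $u$ slightly below $u_*$. Both monomials are then $O(\zeta_0)$ at $M_0$ and smaller by a power of $n$ at $M_1$. If $\gamma_1<\gamma_0$, choose $u$ slightly above $u_*$; the same holds with the ends exchanged. If $\gamma_0=\gamma_1$, choose $u=u_*$. The summation rule gives the claim each time.

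*Case 2: $\sigma\ge1/2$ and $\gamma_0<\gamma_1$.* Now $M_1\le n$. Take $\tau(M_0)=C_0un^{-1/2}$ and $\tau(M_1)=n^{\epsilon-1/2}$, with $0<\epsilon<\min(\frac12,\gamma_1-\gamma_0)$. Then $\mathsf b(M_0)+\mathsf v(M_0)\lesssim\zeta_0$ and $\mathsf b(M_1)\le n^\epsilon\zeta_1$. For $u$ large, $\mathsf v(M_1)\le\zeta_0/n$. Both sums are therefore $O(\zeta_0)$.

*Case 3: $\sigma\ge1/2$ and $\gamma_0\ge\gamma_1$.* Let $H=1$ if $\sigma>1/2$, and $H=L$ if $\sigma=1/2$. Then $\bar w_j\lesssim H$ and $M_1\le nH/L$. Use Lemma 3.1(b) with $m=(4\rho+4)L$ and the constant threshold $\tau^2=C_1LH/n$.

For $C_1$ large, the condition on $\tau$ holds and $C_0m\bar w_j/(n\tau^2)\le e^{-1}$. The second term in the bound for $\mathsf V^2$ then carries the factor $n^{-4\rho-4}$ and is negligible. By (6.4), $\mathsf b(M_0)\lesssim L\zeta_0$ and $\mathsf b(M_1)\lesssim H\zeta_1$. The summation rule completes the proof. ∎

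### Proof of Theorem 3.3: upper bounds

For either value of $t$, (3.1) gives
$$\sum_{N_j\le M_1}\mathsf g_j\lesssim\begin{cases}\sqrt{t/n}&\text{if }\gamma_1>1/2,\\ \zeta_1&\text{if }\gamma_1<1/2\text{ and }\sigma\ne1/2,\\ L^Cn^{-\min(1/2,\gamma_1)}&\text{always}.\end{cases} \tag{6.5}$$
Take $t=1$ and the estimator $\sum_{N_j\le M_1}N_j^{2\rho}U_j(\tau_j)$. The omitted levels carry energy $O(\zeta_1)$. Lemma 3.1(a), Proposition 3.2 and (6.5) give all the upper bounds except the logarithmic gain in zone CP. That gain requires signed weights.

**Step 1: a polynomial.** Let $\mathsf C_D$ be the Chebyshev polynomial of degree $D$, and put
$$F_D(y)=\frac{2\{1-\mathsf C_D(1-y/(2D))\}}{Dy}=\sum_{z=0}^{D-1}c_zy^z .$$
Then $F_D(0)=1$. On $[-1,1]$ we have $|\mathsf C_D|\le1$ and $|\mathsf C_D'|\le D^2$. For $y\ge4D$ we have $|\mathsf C_D(1-y/(2D))|\le(y/D)^D\le e^{y/2}$. Therefore
$$|F_D(y)|\le\min\Big(1,\frac4{Dy}\Big)\ \text{ on }[0,4D],\qquad e^{-y/2}|F_D(y)|\le\min\Big(1,\frac4{Dy}\Big)\ \text{ on }[0,\infty). \tag{6.6}$$
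Since $\mathsf C_D^{(z)}(1)=\prod_{i<z}\frac{D^2-i^2}{2i+1}\le D^{2z}/z!$, we also get
$$z!\,|c_z|\le\frac{2(D/2)^{z+1}}{(z+1)!}\le2e^{D/2}.$$

**Step 2: the levels to be modified.** In zone CP we have $\sigma<1/2$ and $M_0=n^{x_0}$. Case 1 above uses $\tau(N)\asymp\sqrt N/n$, so
$$\mathsf b(N)\asymp n^{p-2}N^{-\delta_0},\qquad \delta_0=p\sigma+\frac p2-1-2\rho .$$
Here $\delta_0>0$, because $\mathsf b(M_1)/\mathsf b(M_0)\asymp n^{\gamma_0-\gamma_1}$. Put
$$M'=\big(nL^{-(2-p)/(p-1)}\big)^{x_0},\qquad \zeta'=\frac{(M')^{2\rho+1/2}}n=(nL)^{p-2}(M')^{-\delta_0}. \tag{6.7}$$
The claimed rate is $\zeta'$.

By (6.5), the sum of the $\mathsf g_j$ is smaller than $\zeta'$ by a power of $n$. The levels $N_j\le M'$ contribute $O(\zeta')$. So do the levels $N_j>M_0L^{C_2}$ for $C_2$ large, by the geometric decay in Case 1. Only the range $M'<N_j\le M_0L^{C_2}$ remains.

**Step 3: the weights.** Fix a level in this range. Let $n'=n/3$ and $D=\lceil\epsilon L\rceil$, with $\epsilon>0$ small. Define $a(z)=c_z(n')^z/\binom{n'}z$ for $z<D$, and $a(z)=0$ otherwise. Then $a(0)=1$ and $|a|_\infty\lesssim n^\epsilon$.

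Given $\mathcal D_0$, let $Z_k$ be a sum of independent Bernoulli variables with parameters $\omega_k(X_i)/(2N)$, $X_i\in\mathcal D_0$. Set
$$V_k=\mathbb E[a(Z_k)\mid\mathcal D_0],\qquad W_k=1-V_k .$$
These are functions of $\mathcal D_0$ alone, and we use $U_j(W)$ at this level.

Unconditionally, $Z_k$ is binomial with parameters $n'$ and $\pi_k=w_k/(2N)\le1/2$. With $y_k=n'\pi_k/(1-\pi_k)$,
$$\mathbb EV_k=(1-\pi_k)^{n'}F_D(y_k),\qquad (1-\pi_k)^{n'}\le e^{-y_k/2}.$$
By (6.6) and (2.3), $|\mathbb EV_k|\lesssim\min\{1,\sqrt N/(nL|\theta_k|)\}$. Since $0\le2-p\le1$,
$$N^{2\rho}\sum_k\theta_k^2|\mathbb EV_k|\lesssim N^{2\rho}\Big(\frac{\sqrt N}{nL}\Big)^{2-p}|\theta|_p^p\lesssim(nL)^{p-2}N^{-\delta_0}.$$
Summed over $N_j>M'$, this is $O(\zeta')$.

**Step 4: the stochastic terms.** Let $I=\{k:nw_k/N\le L^2\}$. For $k\notin I$ we have $\mathbb P(Z_k<D)\le e^{-cL^2}$. Hence $\sum_{k\notin I}\theta_k^2\|V_k\|_{\mathbb P}$ is smaller than every power of $1/n$.

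Replacing $X_i$ by $X_i'$ changes $V_k$ by at most $|a|_\infty\{\omega_k(X_i)+\omega_k(X_i')\}/N$. The Efron–Stein inequality, Cauchy–Schwarz with (2.2), and then (2.3) give
$$\operatorname{Var}\Big(\sum_{k\in I}\theta_k^2V_k\Big)\lesssim n^{2\epsilon}\sum_{k\in I}\theta_k^4\frac{nw_k}N\lesssim n^{2\epsilon}L^4\frac{\bar w|\theta|^2}n .$$

Next, $\mathbb EW_k^2\lesssim n^{2\epsilon}\mathbb P(Z_k\ge1)\le n^{2\epsilon}\min(1,nw_k/N)$. Fix $u$ with $2<u<\min(3,u_*)$. Lemma 2.1 gives
$$\sum_k\mathbb EW_k^2\,w_k^2\lesssim n^{2\epsilon}N(n/N)^{u-2}.$$
By Lemma 3.1(a), the stochastic terms at this level contribute at most a constant times
$$n^\epsilon\Big\{L^2\mathsf g_j+\frac{N^{2\rho+1/2}}n\Big(\frac nN\Big)^{u/2-1}\Big\}.$$
Here $N=n^{x_0}L^{O(1)}$ with $x_0>1$. So the braces are $O(n^{-\gamma_0-\delta})$ for some $\delta>0$ that does not depend on $\epsilon$. Taking $\epsilon<\delta$ completes the proof. ∎

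### Proof of Theorem 3.3: lower bounds

**Step 1: test functions.** Let $N=N_j$ be large. Choose $K\asymp N$ points $z_k$ at mutual distance at least $3\cdot2^{-j}$. Fix a smooth $\chi:[0,\infty)\to[0,1]$, equal to one near $0$ and to zero on $[1,\infty)$. Put
$$\chi_k=\chi\big(2^j\operatorname{dist}(\cdot,z_k)\big),\qquad \phi_k=\Delta\chi_k/\|\Delta\chi_k\|_\infty .$$
Each family consists of rotations of one function, with disjoint supports, and $\int\phi_k=0$.

Let $h_k$ denote either family. Rescaling normal coordinates by $2^j$ shows that
$$\|\Delta^mh_k\|_\infty\lesssim2^{2mj},\qquad \|h_k\|_1\asymp\|h_k\|_2^2\asymp N^{-1},\qquad \|\nabla h_k\|_2^2\asymp2^{2j}N^{-1}.$$
For $g=\sum a_kh_k$ and $1\le p\le\infty$ we deduce
$$\|g\|_{s,p,1}\lesssim N^{s/d-1/p}|a|_p,\qquad T_r(g)\asymp N^{2\rho-1}|a|^2. \tag{6.8}$$
For the first bound, localization gives $\|g_i\|_p\lesssim\min(\|g\|_p,2^{-2mi}\|\Delta^mg\|_p)$, and we sum over $i$ with $2m>s$.

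For the second, the function $r\mapsto2^{-2jr}NT_r(g)/|a|^2$ is log-convex on $[0,\infty)$. It is bounded above at each even integer and bounded below at $r=1$. It is therefore bounded above and below at every fixed $r$.

Adding a constant to $g$ affects neither quantity in (6.8). A bound for $q=1$ covers all $q$. Below, $c>0$ is a sufficiently small constant.

**Step 2: two-point bounds.** Let $Y$ be a nonzero harmonic of degree one. The densities $1+cY$ and $1+(c+n^{-1/2})Y$ lie in $\mathcal F$. Their $n$-fold products have bounded $\chi^2$-divergence, and their energies differ by order $n^{-1/2}$. Hence $\mathcal R_n\gtrsim n^{-1/2}$.

Let $p\le2$ and $\sigma\le1/2$. Take $N\asymp n^{x_1}$ and
$$f=1-\frac cn+\frac cn\frac{\chi_1}{\|\chi_1\|_1}.$$
By (6.8), $\|f\|_{s,p,1}\lesssim cN^{\sigma+1/2}/n\asymp c$ and $T_r(f)\asymp c^2n^{-\gamma_1}$. The total variation distance from a uniform sample is at most $c$, and $T_r(1)=0$. Hence $\mathcal R_n\gtrsim n^{-\gamma_1}$.

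**Step 3: mixtures with random signs.** Form $m\le K$ disjoint groups of $G=\lfloor K/m\rfloor$ indices. In each group, independently, pick one index uniformly and give it a random sign. This defines $\varepsilon\in\{0,\pm1\}^K$. For $0<\alpha\le1$, let $f_\varepsilon=1+\alpha\sum\varepsilon_k\phi_k$. By (6.8),
$$\|f_\varepsilon\|_{s,p,1}\lesssim\alpha N^{s/d}(m/N)^{1/p},\qquad T_r(f_\varepsilon)\asymp m\alpha^2N^{2\rho-1}.$$
Let $\mathcal Z$ be the likelihood ratio of the mixture to the uniform law $\mathbb P_0$, and let $v=\|\phi_1\|_2^2\asymp1/N$. With $\varepsilon'$ an independent copy of $\varepsilon$,
$$\mathbb E_0\mathcal Z^2=\mathbb E\big(1+\alpha^2v\langle\varepsilon,\varepsilon'\rangle\big)^n\le\exp\Big\{\frac mG\big(\cosh(n\alpha^2v)-1\big)\Big\}.$$
Averaging the bias over $\varepsilon$ and applying Cauchy–Schwarz gives, for any estimator,
$$\max_\varepsilon\|\hat T-T_r(f_\varepsilon)\|_{\mathbb P}\ge\min_\varepsilon T_r(f_\varepsilon)-\big(\mathbb E_0\hat T^2\;\mathbb E_0\mathcal Z^2\big)^{1/2}. \tag{6.9}$$

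We use three choices, with $t\in\{1,L\}$. In each of them $\alpha\to0$ and $\|f_\varepsilon\|_{s,p,1}\lesssim\sqrt c$.

| Case | $N\asymp$ | $m$ | $\alpha^2$ | $T_r(f_\varepsilon)\asymp$ | $\log\mathbb E_0\mathcal Z^2\lesssim$ |
|---|---|---|---|---|---|
| $p\ge2$ | $(n^2/t)^{1/(1+4\sigma)}$ | $K$ | $cN^{-2\sigma}$ | $c\zeta_0$ | $c^2t$ |
| $p<2$, $x_0<1$ | $(n^p/t)^{1/(1+2p\sigma)}$ | $\lceil\sqrt{Nt}\rceil$ | $cN/n$ | $c\zeta_0$ | $c^2t$ |
| $p\le2$, $\sigma>\frac12$ | $(n/L)^{x_1}$ | $1$ | $cLN/n$ | $c(L/n)^{\gamma_1}$ | $n^{Cc}/N\to0$ |

Take $t=1$. Since the uniform density lies in $\mathcal F$, (6.9) gives $\mathcal R_n\gtrsim n^{-\gamma_0}$ in the first two cases. It gives $\mathcal R_n\gtrsim(L/n)^{\gamma_1}$ in the third.

It remains to prove $\mathcal R_n\gtrsim\zeta'$ when $p<2$ and $x_0\ge1$, with $M'$ and $\zeta'$ as in (6.7).

**Step 4: matching all moments but the second.** Let $D=\lceil15L\rceil$. We claim that there is a signed measure $\nu$ on $[0,L]$ with
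$$\int(1+Ly)^2\,d|\nu|\le1,\qquad \int y^2d\nu\asymp L^{-2},\qquad \int y^md\nu=0\quad(0\le m\le D,\ m\ne2). \tag{6.10}$$

Let $Q$ be a polynomial of degree at most $D$ with $|Q(y)|\le(1+Ly)^2$ on $[0,L]$. By (6.6), the polynomials $F_D^2$ and $QF_D^2$ are $O(1)$ on $[0,L]$, and their degrees are $O(L)$. Markov's inequality for polynomials bounds their first two derivatives by $O(L)$ and $O(L^2)$. As $F_D(0)=1$, Leibniz's rule gives $|Q'(0)|\lesssim L$ and then $|Q''(0)|\lesssim L^2$.

Thus the functional $Q\mapsto Q''(0)/2$ has norm $O(L^2)$ for the weighted supremum norm. The Hahn–Banach and Riesz theorems represent it by a measure. Dividing that measure by $CL^2$ gives (6.10).

Take $N\asymp M'$, and put
$$\lambda=2n\|\chi_1\|_1\asymp n/N,\qquad \epsilon=cL^2\lambda/\sqrt K .$$
Then $\epsilon\to0$, while $K\epsilon$ exceeds a positive power of $n$ because $x_0<2$. Define the probability measures
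$$G_\pm=\epsilon\nu_\pm+\big(1-\epsilon\nu_\pm([0,L])\big)\delta_{\{0\}},$$
where $\nu_\pm$ are the positive and negative parts of $\nu$. These parts have equal mass, so $G_+-G_-=\epsilon\nu$. Under either law,
$$\mathbb Ey^u\le\epsilon L^{-u}\quad(1\le u\le2),\qquad \mathbb Ey^4\le\epsilon .$$
The two means agree, and the second moments differ by $\mu=\epsilon\int y^2d\nu\asymp\epsilon L^{-2}$.

Draw $y_1,\dots,y_K$ independently from $G_+$ or from $G_-$, and set
$$g=1+\lambda^{-1}\sum_ky_k\chi_k,\qquad f=g\Big/\int g .$$

**Step 5: the priors lie mostly in the ball and have separated energies.** We have $\int g\ge1$ and $\mathbb E\int g-1\lesssim L/\sqrt N\to0$. By (6.8) and the definition of $M'$,
$$\mathbb E\|f\|_{s,p,1}^p\lesssim\Big(\frac{N^{\sigma+1/2}}n\Big)^pK\epsilon L^{-p}\asymp cN^{p\sigma+(p-1)/2}L^{2-p}n^{1-p}\asymp c .$$
For $c$ small, $f\in\mathcal F$ with probability at least $0.99$ under each prior. Fix such a $c\le1/4$.

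Write $T_r(g)=\lambda^{-2}y^\top\Gamma y$, where $\Gamma_{kk'}=\langle\chi_k^{(r)},\chi_{k'}^{(r)}\rangle$. By (6.8), the operator norm $\|\Gamma\|$ and the common diagonal entry $\Gamma_{11}$ are both of order $N^{2\rho-1}$. The two prior means of $T_r(g)$ are therefore $O(\zeta')$, and their difference is exactly
$$\lambda^{-2}K\Gamma_{11}\mu\asymp N^{2\rho+1/2}/n\asymp\zeta' .$$

Centre the $y_k$ and split $y^\top\Gamma y$ into linear, diagonal and off-diagonal parts. This gives
$$\operatorname{Var}(y^\top\Gamma y)\lesssim\big(|\Gamma\mathbf 1|^2+\operatorname{tr}\Gamma^2\big)\,\mathbb Ey^4\lesssim K\|\Gamma\|^2\epsilon .$$
Hence $\operatorname{Var}T_r(g)/(\zeta')^2\lesssim L^4/(K\epsilon)\to0$. Since $T_r(f)=T_r(g)/(\int g)^2$, under each prior $T_r(f)$ lies within $o_P(\zeta')$ of the corresponding mean of $T_r(g)$.

**Step 6: the priors cannot be distinguished.** Consider a Poisson process with intensity
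$$2ng=2n\Big(1-\sum_k\chi_k\Big)+\sum_k(\lambda+y_k)\frac{\chi_k}{\|\chi_k\|_1}.$$
It can be generated from independent Poisson counts with means $\lambda+y_k$, by a randomization that does not involve $y$.

Let $\pi_\lambda$ be the Poisson mass function, and let $P_\pm=\int\pi_{\lambda+y}\,dG_\pm(y)$. From $\partial_\lambda\pi_\lambda(z)=\pi_\lambda(z-1)-\pi_\lambda(z)$ we get
$$|\partial^m_\lambda\pi_\lambda|_1\le2^m,\qquad \sum_z\frac{(\partial_\lambda^2\pi_\lambda)^2}{\pi_\lambda}=\frac2{\lambda^2}.$$
Taylor's formula and (6.10) give
$$P_+-P_-=\frac\mu2\,\partial_\lambda^2\pi_\lambda+E,\qquad |E|_1\le\sum_{m>D}\frac{(2L)^m}{m!}\lesssim n^{-15}.$$
Also $P_++P_-\ge\pi_\lambda$. At each $z$, bound $|P_+-P_-|$ by twice the larger of the two terms on the right. This gives
$$\sum_z\frac{(P_+-P_-)^2}{P_++P_-}\le\frac{2\mu^2}{\lambda^2}+2|E|_1\le\frac{2c^2}K+O(n^{-15}).$$
The left side dominates the squared Hellinger distance, which is subadditive over products. The two laws of the process are therefore within total variation distance $\sqrt2c+o(1)\le1/2$.

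With probability tending to one the process has at least $n$ points. Then $n$ of them, chosen at random, form an i.i.d. sample from $f$. Suppose an estimator had maximal risk $o(\zeta')$ along a subsequence. By Step 5, comparing it with the midpoint of the two means would give a test whose error probabilities sum to at most $0.02+o(1)$. This contradicts the bound on total variation, so $\mathcal R_n\gtrsim\zeta'$.

For $p\le2$ we have now bounded $\mathcal R_n$ from below by each of the three terms in (1.1), with the stated logarithms. For $p>2$ we have $\gamma_0<\gamma_1$, so the first two suffice. ∎

### Proof of Lemma 4.1

Write $S=S(\tau)$ and $x^2=\sum_{k\in S}\theta_k^2$, and let $v(\tau)=\frac Ln\sum_{k\in S}(\hat\theta^{(1)}_k)^2w_k$. We have
$$U(\tau)-x^2=\sum_{k\in S}\theta_k(\hat\theta_k^{(1)}-\theta_k)+\sum_{k\in S}\hat\theta_k^{(1)}(\hat\theta_k^{(2)}-\theta_k).$$
The first sum is a centred average given $\mathcal D_0$. The second sum and $\hat v(\tau)-v(\tau)$ are centred averages given $\mathcal D_0$ and $\mathcal D_1$.

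Apply Bernstein's inequality with (2.2) and (2.3), and take a union bound over the $O(n^2)$ indices and $O(L)$ thresholds. We obtain an event $\Omega$, with $\mathbb P(\Omega^c)\lesssim n^{-8\rho-12}$, on which for all $k$ and $\tau$
$$|\hat\theta^{(1)}-\theta|_\infty\le C\eta,\qquad |\hat w_k^{(2)}-w_k|\le\frac{w_k}2+\frac{CLN}n,$$
$$|\hat v(\tau)-v(\tau)|\le\frac{v(\tau)}2+C\eta^2|\hat\theta^{(1)}|_\infty^2,$$
$$|U(\tau)-x^2|\le C\big\{\sqrt{v(\tau)}+\eta|\hat\theta^{(1)}|_\infty+\eta x\big\}. \tag{6.11}$$
The constant $C$ depends only on $d$, $r$ and the frame. On $\Omega$ it follows that $\hat\eta\asymp\eta$. It also follows that (6.11) holds, with a larger constant, when $v$ and $\eta$ are replaced by $\hat v$ and $\hat\eta$.

*No overestimation.* If $U(\tau)>x^2$, then $x\le\sqrt{U(\tau)_+}$, so $U(\tau)-x^2\le\operatorname{pen}(\tau)$ for $\kappa$ large. If $U(\tau)\le x^2$, the same inequality is trivial. Hence $0\le\hat E\le|\theta|^2$ on $\Omega$. This gives the first entry of the minimum. It also gives the second when $|\theta|\le\eta$.

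*Underestimation.* Suppose $\eta<|\theta|$, and put $\mathsf D=\sqrt{v(\tau)}+\eta|\theta|$, so that $\mathsf D\ge\eta^2$. On $\Omega$ we have $|\hat\theta^{(1)}|_\infty\lesssim|\theta|$. Hence $|U(\tau)-x^2|\lesssim\mathsf D$ and
$$\operatorname{pen}(\tau)\lesssim\mathsf D+\eta\sqrt{\mathsf D}\lesssim\mathsf D .$$
For every $\tau\in\mathcal T_n$ we conclude that, on $\Omega$,
$$0\le|\theta|^2-\hat E\le\sum_{k\notin S}\theta_k^2+C\,\mathsf D .$$
By independence of $\mathcal D_0$ and $\mathcal D_1$, $\mathbb Ev(\tau)\lesssim\eta^2|\theta|^2+L\,\mathsf V(\tau)^2$. This gives the second entry of the minimum.

Finally, $\hat E$ and $|\theta|^2$ are always $O(N^2)=O(n^4)$. So $\Omega^c$ contributes $O(n^{-4\rho-2})$. ∎

### Proof of Theorem 4.2

Take $t=L$, and let $J$ be the largest $j$ with $N_j\le e^{\sqrt L}$.

*Low levels.* The kernel of the $U$-statistic in (4.1) is bounded by $n^{o(1)}$. By Hoeffding's decomposition and (2.1), this statistic equals
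$$\sum_{j\le J}N_j^{2\rho}|\theta_j|^2+\frac2n\sum_{i=1}^n\sum_{j\le J}\big\{f_j^{(2r)}(X_i)-\mathbb Ef_j^{(2r)}(X_i)\big\},$$
up to a remainder of norm at most $n^{-1+o(1)}$. By (2.3) and Lemma 2.1,
$$\|f_j^{(2r)}\|_2+\|f_j^{(2r)}(X_1)\|_{\mathbb P}\lesssim N_j^{2\rho-\sigma}\sqrt{H_j}=\sqrt{n/L}\;\mathsf g_j. \tag{6.12}$$

*High levels.* For $N_j>M_1$, use the first entry of the minimum in Lemma 4.1. Together with the omitted levels $N_j>n^2$, these contribute $O(\zeta_1+Ln^{-2})$.

For $N_j\le M_1$ we have $LN_j/n\le\max(1,N_j^{1/2-\sigma})\le H_j$. Hence $N_j^{2\rho}\eta_j|\theta_j|\lesssim\mathsf g_j$. By Lemma 4.1 and Proposition 3.2, the total error from the levels $j>J$ has norm at most a constant times
$$\Lambda(\zeta_0+\zeta_1)+\sum_{j>J,\ N_j\le M_1}\mathsf g_j+Ln^{-2}. \tag{6.13}$$

*Parts (i) and (iii).* These follow from (6.12), (6.13) and (6.5), on substituting $t=L$ in $\zeta_0$ and $\zeta_1$.

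*Part (ii).* In zone R, the right side of (6.12) decays geometrically in $j$, by (3.1). So $\sum_jf_j^{(2r)}$ converges to $f^{(2r)}$ in $L^2(dx)$ and in $L^2(f\,dx)$, uniformly over $\mathcal F$. Its mean under $f$ is $T_r(f)$. The sum of the $\mathsf g_j$ in (6.13) is $O(\sqrt{L/n}\,e^{-c\sqrt L})=o(n^{-1/2})$. The other terms of (6.13) are smaller than $n^{-1/2}$ by a power of $n$.

*Part (iv).* Use the first two rows of the table following (6.9), with $t=L$. Choose $c$ so small that $\mathbb E_0\mathcal Z^2\le n^\delta$. The term subtracted in (6.9) is then $O(n^{-\gamma_0-\delta/2})=o(\zeta_0)$. The maximal risk is therefore $\gtrsim\zeta_0=n^{-\gamma_0}L^{1/2-(1-\gamma_0)/p}$. ∎

### Proof of Corollary 4.3

Let $p=2$ and $t=L$, so that $\zeta_0=(\sqrt L/n)^{4(s-r)/(4s+d)}$. In Lemma 4.1, take $\tau=0$ for $N_j\le M_0$ and the first entry of the minimum for $N_j>M_0$. The preceding proof then bounds the risk by a constant times
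$$\zeta_0+L^{-1/2}\sum_{j\le J}\mathsf g_j+\sum_{j>J,\ N_j\le M_0}\mathsf g_j+n^{-1+o(1)}.$$
The constants here come from Lemma 2.1 and from geometric series, and they are uniform for $s\in[r+\varepsilon,s_{\max}]$. On this interval $\gamma_1-\gamma_0\ge2\delta$ for some $\delta>0$, and
$$\mathsf g_j\le\sqrt{(j+1)L/n}\;N_j^{(1/2-\gamma_1)/x_1}.$$
If $\gamma_1\ge1/2+\delta$, the two terms involving $\mathsf g_j$ are uniformly $O(n^{-1/2})$. Otherwise $\min(1/2,\gamma_1)\ge\gamma_0+\delta$, and they are uniformly $O(L^2n^{-\gamma_0-\delta})=O(\zeta_0)$. ∎
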